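# GAUSSIAN MIXTURES UNDER STRUCTURED MISSINGNESS: LOGARITHMIC COVERAGE AND LIPSCHITZ RECOVERY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Observing every pair of coordinates suffices to recover one Gaussian. A Gaussian mixture has interactions of every order, so it supplies no comparable list of sets to observe. We show that sets of logarithmic size suffice. Consider mixtures of $m$ Gaussians with covariance eigenvalues in $[1,\kappa]$, and any mask law that is independent of the data. Suppose each set of at most $5\lceil\log_2m\rceil+9$ coordinates is observed with probability at least $w>0$. Then the joint total variation between two mixtures is at most $(2\kappa/w)^{C_m}$ times their average marginal total variation. The exponent $C_m$ depends only on $m$ and is not explicit. The bound is linear and dimension-free, and requires no separation, minimum weight or bound on the means. Coverage of order $2\lfloor\log_2m\rfloor+2$ is necessary when $\kappa>1$. For a known common covariance, the exact order is $\lfloor\log_2m\rfloor+1$. For fixed $m,\kappa,w$, bounded means and a known mask law, incomplete records therefore attain the complete-data rate $d/\sqrt n$ up to logarithms. The corresponding linear inequalities for Fisher and KL divergence fail already with two components.

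## 1 INTRODUCTION

A model fitted to incomplete records is tested only through the marginals that those records reveal. Anonymous (2027) asks when accuracy on these marginals guarantees joint accuracy, and answers in terms of *coverage*, the probability that a set of coordinates is observed together. One Gaussian requires coverage of pairs. A density-ratio ANOVA model requires coverage of its listed interactions. For Gaussian mixtures, that paper gives experiments and an analysis at two specified truths.

Mixtures raise two difficulties. When components nearly coincide, two mixtures can agree on a number of moments that grows linearly with $m$, and changes of mean can imitate changes of covariance. When components are far apart, a mask can superimpose them. Neither effect is tied to a prescribed set of coordinates.

Our main result is a coverage theorem for all mixtures whose covariance eigenvalues lie in $[1,\kappa]$. It holds for arbitrarily dependent masks drawn independently of the data. Coverage of order $O(\log m)$ makes joint total variation at most a constant times observed total variation. The constant depends only on $m$, $\kappa$ and the coverage probability. With these fixed, missingness changes neither the exponent of the sample size nor that of the dimension in the learning rate.

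The proof also gives a result for complete data. Within a bounded parameter region, total variation between mixtures with unequal covariances is *linearly* equivalent to the distance between finitely many Hermite moments, in every dimension and without separation. We then show that these moments, whose order can be much larger than $\log m$, cannot hide from a design with logarithmic coverage.

## 2 Related work

**Learning from incomplete records.** Givens et al. (2025) and Basteri et al. (2026) bound observed marginal losses and leave open the transfer to the joint law. Anonymous (2027) is the closest work. We use its coverage parameter, and our lower bounds adapt its parity mixture and its exchangeable covariance. For one Gaussian, its theorem needs only pairs and is sharper than ours. Even (2026) studies clustering of Gaussian mixtures with missing data. Lossy population recovery treats mixtures of point masses under independent erasures (Moitra & Saks, 2013; Polyanskiy et al., 2017). Our treatment of distant components randomizes the partial-identification argument of Wigderson & Yehudayoff (2016).

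**Moments and distances between mixtures.** Doss et al. (2023) prove dimension-free equivalences between moment distances and divergences for bounded location mixtures. For unequal covariances, Liu & Moitra (2021) and Bakshi et al. (2022) control total variation by a fractional power of moment error. Liu & Moitra (2022) obtain a nearly linear relation under nondegeneracy assumptions on the components. We use the same Hermite generating function. Our linear bound needs no nondegeneracy and rests on the Bautin-ideal method (Françoise & Yomdin, 1997).

**Monomials of small support.** A polynomial with few independent derivatives has a monomial in few variables (Forbes & Shpilka, 2013). Forbes (2015) extends this to sums of powers of quadratics using the shifted partial derivatives of Kayal (2012). Lemma 5 adapts their counting argument. The additional step here converts it into a dimension-free inequality for an arbitrary mask law.

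## 3 Setup

Let $\mathcal G_{m,\kappa}$ be the mixtures of at most $m$ Gaussians $N(\mu_j,S_j)$ on $\mathbb R^d$ with $I\preceq S_j\preceq\kappa I$. Means and weights are unrestricted. For a fixed $S$ in this range, $\mathcal G_m(S)$ is the subclass in which every $S_j=S$.

A mask $A\subseteq[d]$ has law $\pi$ and is independent of the data. Write $P_A$ for the marginal on $A$, and define

$$\mathrm{TV}_\pi(P,Q)=\sum_A\pi_A\,\mathrm{TV}(P_A,Q_A),\qquad w_t=\min_{|B|\le t}\mathbb P(B\subseteq A).\tag{1}$$

Thus $\mathrm{TV}_\pi$ is the total variation between the laws of one incomplete record. The joint Fisher divergence is $D_{\mathrm F}(P,Q)=\mathbb E_P|\nabla\log(p/q)|^2$.

Throughout, $C$ denotes a positive constant that depends only on $m$ and may change between occurrences. For $x\ge1$, $\operatorname{poly}(x)$ means $(2x)^C$.

## 4 MIXTURE RECONSTRUCTION: COVERAGE AND CONDITIONING

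**Theorem 1** (Global comparison). *Let $P,Q\in\mathcal G_{m,\kappa}$ and $t=5\lceil\log_2m\rceil+9$. For every dimension and every mask law with $w_t>0$,*

$$\mathrm{TV}(P,Q)\le\left(\frac{2\kappa}{w_t}\right)^{C_m}\mathrm{TV}_\pi(P,Q),\tag{2}$$

*where $C_m$ depends only on $m$. For $P,Q\in\mathcal G_m(S)$, the same holds with $t=\lfloor\log_2m\rfloor+1$.*

For example, divide the coordinates into $t+1$ panels and omit a uniformly chosen panel from each record. This design has $O(\log m)$ patterns, no complete record, and $w_t\ge1/(t+1)$. Uniform masks of size $k\ge t$ have $w_t\ge\{k/(ed)\}^t$, so their cost is polynomial in $\kappa d/k$. Appendix B proves the theorem.

**Theorem 2** (Coverage boundary). *The observed marginals identify every law in $\mathcal G_m(I)$ if and only if $w_{\lfloor\log_2m\rfloor+1}>0$. For $\kappa>1$, they identify every law in $\mathcal G_{m,\kappa}$ if and only if $w_{2\lfloor\log_2m\rfloor+2}>0$.*

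The order in Theorem 1 is therefore exact for a known common covariance, and optimal up to a constant factor in general. With eight components and known covariance it equals four. The uniform four-group design of Anonymous (2027) thus satisfies (2) for every such pair of mixtures.

### 4.1 WHAT THE COMPARISON CANNOT GIVE

**Proposition 3** (Limits of the comparison). *Use uniform masks of size $1\le k<d$.*

*(a) Any constant that replaces the factor in (2) is at least $\{1+(d/k-1)\kappa\}^{m-1/2}$. In particular, $C_m\ge m-1/2$.*

*(b) On $\mathcal G_2(I)$, the ratio of joint to average marginal Fisher divergence is unbounded. The same is true for KL divergence.*

Hence the Fisher and KL comparisons for one Gaussian do not extend to mixtures with unrestricted means and weights. Total variation does extend, and it gives a joint-score guarantee in Section 6.

## 5 Beyond separation: coverage of moments

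We work with *signed mixtures* $f=\sum_jc_jp_j$. These have at most $R=2m$ terms, real coefficients, and densities $p_j=N(\mu_j,S_j)$ with $I\preceq S_j\preceq\kappa I$. Put $f^J=\sum_{j\in J}c_jp_j$. Parameters $\theta_j=(\mu_j,S_j)$ carry the norm $|\theta|^2=|\mu|^2+\|S\|_F^2$.

Fix a reference $\theta_0$ with $I\preceq S_0\preceq\kappa I$. The Hermite generating function of $f$ is

$$F(z)=\sum_jc_je^{q_j(z)},\qquad q_j(z)=(\mu_j-\mu_0)^\top z+\tfrac12z^\top(S_j-S_0)z.\tag{3}$$

Let $F_n$ be its homogeneous part of degree $n$. Set $\|G\|^2=\mathbb E|G(g)|^2$, where $g$ is a standard complex Gaussian vector. With the integer $N=N(m)$ from Lemma 1, define

$$\mathcal M(f)=\sum_{n\le N}\|F_n\|.\tag{4}$$

**Theorem 4** (Moments and total variation). *Let $f$ be a signed mixture.*

*(a) If every $\theta_j$ is within distance $L\ge1$ of the reference, then*

$$\|f\|_1\le\operatorname{poly}(L)\,\mathcal M(f),\qquad\mathcal M(f)\le\operatorname{poly}(\kappa L)\,\|f\|_1.\tag{5}$$

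*(b) With no bound on the parameters, if $|\theta_j-\theta_l|\ge1$ for all $j\in J$ and $l\notin J$, then $\|f^J\|_1\le\operatorname{poly}(\kappa)\|f\|_1$.*

For a marginal $f_A$ we use the marginal reference. Its generating function is $F$ with the variables outside $A$ set to zero. Coverage of order $N$ would immediately control (4). The next result needs only logarithmic order.

**Theorem 5** (Moment coverage). *Let $f$ have $r\le R$ terms, all within distance $L\ge1$ of the reference. Put $\tau(r)=5\lceil\log_2r\rceil+4$, or $\tau(r)=\lfloor\log_2r\rfloor$ if every $S_j=S_0$. Let $\nu$ be a subprobability measure on masks with $\nu\{A\supseteq B\}\ge w>0$ whenever $|B|\le\tau(r)$. Then*

$$\mathcal M(f)\le\operatorname{poly}(L/w)\int\mathcal M(f_A)\,d\nu(A).\tag{6}$$

The proof restricts $F$ to $N$ random directions supported on intersections of independent masks. Any $\tau(r)$ of these directions lie inside one mask, yet together they retain a fixed share of each moment. This reduces every dimension to one finite-dimensional problem.

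Theorems 4(a) and 5 prove (2) for a bounded cluster of components. For distant clusters, we find one that stays isolated on a family of masks with adequate coverage, bound it using Theorem 4(b), and remove it.

## 6 Statistical Cost of Incomplete Records

**Corollary 6** (Learning and joint scores). *Take either class in Theorem 1, restricted to means of norm at most $M$. Assume $\pi$ is known and $w_t>0$. Let $D=d^2$, or $D=d$ for a known common covariance, and put*

$$\epsilon_n=\sqrt{D\log\{2nd\kappa(1+M)\}/n}.$$

*There is an estimator $\widehat Q$ in the class, based on $n$ independent incomplete records, such that every data law $P$ satisfies*

$$\mathbb E\,\mathrm{TV}(P,\widehat Q)\le\operatorname{poly}(\kappa/w_t)\Big\{\inf_Q\mathrm{TV}(P,Q)+\epsilon_n\Big\},\tag{7}$$

*where the infimum is over the class. Moreover, all $P,Q$ in the class satisfy*

$$D_{\mathrm F}(P,Q)\le\operatorname{poly}(\kappa/w_t)\,(d+M^2)\,\mathrm{TV}_\pi(P,Q).\tag{8}$$

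The order $d/\sqrt n$ is already the minimax rate for one completely observed Gaussian (Devroye et al., 2020). Linearity of (2) also makes misspecification enter (7) linearly. By Pinsker's inequality, (2) and (8) apply to any fit in the class with small observed KL error.

## 7 Conclusion

For Gaussian mixtures with covariance eigenvalues in a fixed range, coverage of logarithmic order is necessary for identification and sufficient for dimension-free Lipschitz recovery. The proof does not make $C_m$ explicit, and the estimator is not computationally efficient. For unequal covariances, the exact order needed for a Lipschitz bound remains between $2\lfloor\log_2m\rfloor+2$ and $5\lceil\log_2m\rceil+9$.

## GUIDE TO THE APPENDIX

| Appendix | Subject | Results proved |
|---|---|---|
| A | Complete data: moments and total variation | Theorem 4 |
| B | Masks: moment coverage and distant clusters | Theorems 5 and 1 |
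| C | Sharpness and learning | Theorem 2, Proposition 3, Corollary 6 |

# A MOMENTS AND TOTAL VARIATION

### A.1 Gaussian polynomials

Let $G\ne0$ be a polynomial of degree at most $n$, $n\ge1$, in any number of real or complex Gaussian variables. Hypercontractivity (Janson, 1997) and the inequality of Carbery & Wright (2001), applied to real and imaginary parts, give

$$\|G\|_p\le2(p-1)^{n/2}\|G\|_2\quad(p\ge2),\qquad\mathbb P(|G|\le\epsilon\|G\|_2)\le C_n\epsilon^{1/n},\tag{9}$$

where $C_n$ depends only on $n$. For $Y\sim N(0,I)$, the Bargmann transform $\psi\mapsto\Psi(z)=\mathbb E[\psi(Y)e^{z^\top Y-z^\top z/2}]$ satisfies $\|\Psi\|=\|\psi(Y)\|_2$.

Homogeneous parts of different degrees are orthogonal for $\|\cdot\|$. If $G(z)=T(z,\dots,z)$ for a symmetric $n$-tensor $T$, then $\|G\|^2=n!\|T\|_F^2$. Consequently, for homogeneous $G,H$ of degree at most $n$ and any matrix $W$,

$$\|GH\|\le C_n\|G\|\|H\|,\qquad\|G(W\,\cdot)\|\le\max(1,\|W\|_{\rm op})^n\|G\|.\tag{10}$$

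The two homogeneous parts of $q_j$ have norms $|\mu_j-\mu_0|$ and $\|S_j-S_0\|_F/\sqrt2$. Moving the reference multiplies $F$ by the exponential of such a polynomial. By (10), a move of length at most $L$, with $L\ge1$, changes $\mathcal M(f)$ by a factor at most $\operatorname{poly}(L)$.

### A.2 One variable

For $c,a,b\in\mathbb C^R$, write

$$\phi^J(s)=\sum_{j\in J}c_je^{a_js+b_js^2}=\sum_n\phi^J_ns^n,\qquad\phi=\phi^{[R]}.$$

**Lemma 1.** *There are $N\ge1$ and $C$, depending only on $R$, such that whenever all $|a_j|,|b_j|\le1$,*

$$|\phi(s)|\le Ce^{C|s|^2}\sum_{k\le N}|\phi_k|\qquad(s\in\mathbb C).\tag{11}$$

*If also $|a_j-a_l|+|b_j-b_l|\ge\gamma$ for all $j\in J$ and $l\notin J$, where $0<\gamma\le1$, then*

$$|\phi_n^J|\le C\gamma^{-C}\sum_{k\le N}|\phi_k|\qquad(n\le N).\tag{12}$$

*Proof.* By homogeneity, assume $|c_j|\le1$. View each $\phi_n$ as an element of $\mathcal R=\mathbb C[c,a,b]$, and let $\mathcal I$ be the ideal generated by all of them. By Hilbert's basis theorem, $\mathcal I=(\phi_0,\dots,\phi_N)$ for some $N\ge1$. Each fixed element of $\mathcal I$ is therefore bounded by $C\sum_{k\le N}|\phi_k|$ on the unit polydisc.

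*Growth.* Take a monic lexicographic Gröbner basis $h_1,\dots,h_p$ of $\mathcal I$. Define $\|\sum u_\alpha x^\alpha\|_\omega=\sum|u_\alpha|\omega^\alpha$. Choose weights $\omega_1\gg\omega_2\gg\dots\gg1$ so that the nonleading terms of each $h_i$ have, in total, at most half the norm of its leading monomial.

A division step subtracts $ux^\alpha h_i$ to cancel a leading term. It lowers the norm of the remainder by at least $|u|/2$. Division of $\phi_n$ ends at zero, so the scalars $u$ have total modulus at most $2\|\phi_n\|_\omega$. On the unit polydisc,

$$|\phi_n|\le2\|\phi_n\|_\omega\max_i|h_i|\le C\|\phi_n\|_\omega\sum_{k\le N}|\phi_k|.$$

Since $\sum_n\|\phi_n\|_\omega|s|^n\le R\omega_1e^{\omega_1(|s|+|s|^2)}$, this proves (11).

*Splitting.* Assume $J$ and its complement are nonempty. Let $x\in\mathbb C^{3R}$ be a point at which $(a_j,b_j)\ne(a_l,b_l)$ for all $j\in J$ and $l\notin J$. Let $\mathfrak m$ be its maximal ideal.

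In the finite-dimensional algebra $\mathcal R/(\mathcal I+\mathfrak m^\ell)$, the elements $a_j-a_j(x)$ and $b_j-b_j(x)$ are nilpotent. The formal series $c_je^{a_js+b_js^2}$ is thus a polynomial in $s$, with coefficients in this algebra, times $e^{a_j(x)s+b_j(x)s^2}$. These series sum to zero. Distinct functions $e^{\alpha s+\beta s^2}$ are linearly independent over $\mathbb C[s]$, so the sum over each class of equal exponents vanishes. Since $J$ is a union of such classes, $\phi_n^J\in\mathcal I+\mathfrak m^\ell$ for every $\ell$.

Krull's intersection theorem now gives $u\in\mathcal R$ with $u(x)\ne0$ and $u\phi_n^J\in\mathcal I$. Hence the zero set of the ideal $\{u:u\phi_n^J\in\mathcal I\}$ lies in the zero set of the product ideal

$$\mathcal J=\prod_{j\in J,\ l\notin J}(a_j-a_l,\ b_j-b_l).$$

By the Nullstellensatz, $\mathcal J^\ell\phi_n^J\subseteq\mathcal I$ for some $\ell$. At a point satisfying the gap condition, one of the finitely many product generators of $\mathcal J^\ell$ has modulus at least $(\gamma/2)^{\ell R^2}$. There are finitely many choices of $J$ and $n$, so (12) follows. □

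### A.3 Restriction to a random line

Let $a_j$ and $b_j$ be the linear and quadratic parts of $q_j(g)$, and put $\lambda^2=1+\sum_j(|a_j|^2+|b_j|)$. Then Lemma 1 applies to

$$\phi(s)=F(sg/\lambda),\qquad\phi_n=\lambda^{-n}F_n(g).\tag{13}$$

**Lemma 2.** *There is $\eta=\eta(m)\in(0,1)$ with the following property. If every $\theta_j$ is within $R\eta$ of the reference, whose density is $p_0$, then $\|f/p_0\|_{L^2(p_0)}\le C\mathcal M(f)$.*

*Proof.* If $R\eta<1$, then $S_j\prec2S_0$, so $f/p_0\in L^2(p_0)$. After whitening, its Bargmann transform is $F(S_0^{-1/2}z)$. Because $S_0\succeq I$, the norm of this transform is at most $\|F\|$.

Evaluating (11) at $s=\lambda$ gives $|F(g)|\le Ce^{C\lambda^2}\sum_{k\le N}|F_k(g)|$. By (9), the $L^p$ norms of $|a_j|^2$ and $b_j$ are at most $4pR\eta$ for $p\ge2$. For small enough $\eta$, the expectation $\mathbb Ee^{4C\lambda^2}$ is therefore bounded in terms of $m$. Cauchy–Schwarz and (9) give $\|F\|\le C\mathcal M(f)$. □

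**Lemma 3.** *Suppose every $\theta_j$ is within $L\ge1$ of the reference, and $|\theta_j-\theta_l|\ge\eta$ for $j\in J$ and $l\notin J$. Then $\mathcal M(f^J)\le\operatorname{poly}(L)\mathcal M(f)$.*

*Proof.* Fix $n\le N$, and let $F^J$ be the generating function of $f^J$. For each cross pair, one of the polynomials $a_j-a_l$ and $b_j-b_l$ has norm at least $\eta/2$. By (9) and Markov's inequality, for large $C$ the following hold together with positive probability:

- $\lambda\le CL$, and $|F_k(g)|\le C\|F_k\|$ for all $k\le N$;
- $|a_j-a_l|+|b_j-b_l|\ge1/C$ for every cross pair;
- $|F_n^J(g)|\ge\|F_n^J\|/C$.

Apply (12) to (13) at such a point, with $\gamma=1/(C\lambda^2)$. Then sum over $n$. □

**Lemma 4** (Choice of scale). *Let $u\ge1$ and $1\le\Lambda(L)\le\operatorname{poly}(uL)$ for $L\ge1$. Any $R$ or fewer parameters can be partitioned into clusters of diameter at most $L$, at mutual distances at least $\Lambda(L)$, for some $1\le L\le\operatorname{poly}(u)$.*

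*Proof.* Start with singletons and $L=1$. While two clusters are closer than $\Lambda(L)$, merge them and replace $L$ by $2L+\Lambda(L)$. There are fewer than $R$ merges. □

### A.4 Proof of Theorem 4

Join $j$ and $l$ when $|\theta_j-\theta_l|<\eta$, and call the connected components *groups*. Each group $J$ has diameter at most $R\eta$. Choose one of its densities $p_J$ and put

$$\chi(f)=\sum_J\|f^J/p_J\|_{L^2(p_J)}.$$

By Cauchy–Schwarz, every $V\ge0$ satisfies

$$\int V|f|\le\sum_J\int V|f^J|\le\chi(f)\max_j\|V\|_{L^2(p_j)}.\tag{14}$$

**Moments control total variation.** Apply Lemma 2 to each group with reference $p_J$. Move the reference to $\theta_0$ and apply Lemma 3. This gives

$$\|f\|_1\le\chi(f)\le\operatorname{poly}(L)\mathcal M(f).\tag{15}$$

**Total variation controls moments.** Fix $n\le N$ with $F_n\ne0$, and set $G=F_n/\|F_n\|$. Let $H(x)$ be the inner product of $G$ with the degree-$n$ part, in $z$, of $e^{z^\top(x-\mu_0)-z^\top S_0z/2}$. Then $H$ is a real polynomial of degree at most $n$, and $\int Hf=\|F_n\|$.

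For $\psi$ with Bargmann transform $\Psi$, (10) gives

$$\big|\mathbb E[H(\mu_j+S_j^{1/2}Y)\psi(Y)]\big|=\big|\big\langle\big(e^{q_j}\Psi(S_j^{1/2}\cdot)\big)_n,G\big\rangle\big|\le\operatorname{poly}(\kappa L)\|\psi(Y)\|_2.$$

By duality and (9), $\|H^2\|_{L^2(p_j)}\le\operatorname{poly}(\kappa L)$. Use $|H|\le K+H^2/K$ for $K>0$, apply (14) and (15), and sum over $n$:

$$\mathcal M(f)\le(N+1)K\|f\|_1+\operatorname{poly}(\kappa L)\mathcal M(f)/K.$$

A choice $K=\operatorname{poly}(\kappa L)$ absorbs the last term. This proves (a).

**Unbounded parameters.** We show that every signed mixture satisfies

$$\chi(f)\le\operatorname{poly}(\kappa)\|f\|_1.\tag{16}$$

This implies (b), because the set $J$ in (b) is a union of groups.

By (15) and part (a), a cluster $a$ of diameter at most $L$ satisfies $\chi(f^a)\le K_L\|f^a\|_1$ with $K_L=\operatorname{poly}(\kappa L)$. Put $\bar S=(S_j+S_l)/2$, and let $\xi_i$ be the eigenvalues of $\bar S^{-1/2}(S_j-S_l)\bar S^{-1/2}/2$. The Gaussian affinity formula gives

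$$-\log\int\sqrt{p_jp_l}=\tfrac18|\bar S^{-1/2}(\mu_j-\mu_l)|^2-\tfrac14\sum_i\log(1-\xi_i^2)\ge\frac{|\theta_j-\theta_l|^2}{16\kappa^2}.$$

Apply Lemma 4 with $\Lambda=\Lambda(L)$ large enough that $K_L^2Re^{-\Lambda^2/(16\kappa^2)}\le1/16$. Then $L\le\operatorname{poly}(\kappa)$, and every group lies inside one cluster.

Partition $\mathbb R^d$ into sets $E_a$ according to the cluster that contains the largest density $p_j(x)$, breaking ties by index. For $j\in a$,

$$\int_{E_a^c}p_j\le\sum_{l\notin a}\int\sqrt{p_jp_l}\le Re^{-\Lambda^2/(16\kappa^2)}.$$

By (14), $\int_{E_a^c}|f^a|\le\|f^a\|_1/4$. Therefore

$$\|f\|_1\ge\sum_a\Big(\|f^a\|_1-2\int_{E_a^c}|f^a|\Big)\ge\tfrac12\sum_a\|f^a\|_1\ge\frac{\chi(f)}{2K_L}.$$

This proves (16). □

# B COVERAGE PROOFS

### B.1 The finite-dimensional inequality

For an entire function $\Phi$ on $\mathbb C^N$, let $[\Phi]$ be the sum of the moduli of its Taylor coefficients of degree at most $N$. Let $\Phi_B$ be obtained by setting the variables outside $B$ to zero.

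**Lemma 5.** *Let $\Phi=\sum_{j\le r}c_je^{q_j}$ with $r\le R$. Suppose each $q_j$ is a complex polynomial of degree at most two, without constant term, whose coefficients have total modulus at most one. Then*

$$[\Phi]\le C\sum_{B\subseteq[N],\ |B|\le\tau(r)}[\Phi_B],\tag{17}$$

*with $\tau(r)=5\lceil\log_2r\rceil+4$. If all $q_j$ are linear, one may take $\tau(r)=\lfloor\log_2r\rfloor$.*

*Proof.* Applying (11) on complex lines gives $|\Phi(s)|\le Ce^{C|s|^2}[\Phi]$, and likewise for each $\Phi_B$. Suppose (17) fails for every $C$, and normalize the counterexamples by $[\Phi]=1$. By Montel's theorem they have a locally uniform subsequential limit $\Phi\ne0$ with $\Phi_B\equiv0$ for all $|B|\le\tau(r)$.

Restrict the limit and its approximants to a minimal set of variables on which the limit is nonzero. This set has size $v>\tau(r)$, and every remaining monomial of $\Phi$ contains all $v$ variables. Let $s^\alpha$ be the least of these monomials in graded lexicographic order. For $b\in\{0,1\}^v$ and any multi-index $a$, the least monomial of $s^a\partial^b\Phi$ is $s^{\alpha-b+a}$. Functions with distinct least monomials are linearly independent. Independence of finitely many such functions persists for all sufficiently close approximants.

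*Linear exponents.* The $2^v$ functions $\partial^b\Phi$ are independent. For an approximant, they lie in the span of its $r$ exponentials. Thus $2^v\le r$, a contradiction.

*Quadratic exponents.* Put $k=\lfloor v/5\rfloor\ge1$. Take $|b|=k$, and take $|a|\le v$ with support disjoint from that of $b$. The exponent $\alpha-b+a$ determines $(a,b)$, so we obtain $\binom vk\binom{2v-k}{v}$ independent functions. For an approximant, each has the form $\sum_ju_je^{q_j}$ with $\deg u_j\le v+k$. Hence

$$\binom vk\binom{2v-k}{v}\le r\binom{2v+k}{v}.$$

Since $k\le v/5$,

$$\frac{\binom{2v+k}{v}}{\binom{2v-k}{v}}=\prod_{i=-k+1}^{k}\frac{2v+i}{v+i}\le\prod_{i=1}^k\frac{4v^2-i^2}{v^2-i^2}\le\Big(\frac{33}8\Big)^k.$$

Also $\binom vk\ge\binom{5k}k\ge5\cdot9^{k-1}$. Indeed, the ratio $\binom{5k+5}{k+1}/\binom{5k}k=5\prod_{i=1}^4\frac{5k+i}{4k+i}$ increases with $k$ and equals $9$ at $k=1$. It follows that $r\ge\frac59(\frac{72}{33})^k>2^{k-1}$. Thus $k\le\lceil\log_2r\rceil$ and $v\le5k+4\le\tau(r)$, a contradiction. □

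### B.2 Proof of Theorem 5

The mass of $\nu$ lies in $[w,1]$. Normalizing it preserves the coverage bound and costs at most a factor $1/w$ in (6). We may therefore assume that $\nu$ is a probability measure.

For each $B\subseteq[N]$ with $|B|\le\tau(r)$, draw an independent mask $A_B\sim\nu$. For $k\in[N]$, put

$$U_k=\bigcap_{B\ni k}A_B,$$

where an empty intersection is $[d]$. Given the masks, let $g_1,\dots,g_N$ be independent, with $g_k$ standard complex Gaussian on $U_k$ and zero elsewhere. Define $\Phi(s)=F(\sum_ks_kg_k)$.

Let $\lambda$ be one plus the total modulus of all coefficients in the exponents of $\Phi$. Lemma 5, applied to $\Phi(s/\lambda)$, gives

$$[\Phi]\le C\lambda^N\sum_B[\Phi_B].\tag{18}$$

We take $L^2$ norms in (18), conditionally on the masks.

**The right side is observed.** Each coefficient in the exponents is a Gaussian polynomial of degree at most two and norm at most $CL$. By (9), $\|\lambda^N\|_4\le CL^N$.

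For $|s|\le1$, the vector $\sum_{k\in B}s_kg_k$ is supported in $A_B$. Its coordinates are independent complex Gaussians with variances at most one. By (10), the Taylor polynomial of $\Phi_B$ of degree $N$, evaluated at $s$, has $L^2$ norm at most $\mathcal M(f_{A_B})$. Cauchy's coefficient formula and (9) give $\|[\Phi_B]\|_4\le C\mathcal M(f_{A_B})$.

**The left side retains each moment.** Fix $n\le N$ with $F_n\ne0$, and write $F_n(z)=T(z,\dots,z)$ with $T$ symmetric. The coefficient of $s_1\cdots s_n$ in $\Phi$ is $n!\,T(g_1,\dots,g_n)$. Its squared $L^2$ norm is $n!\,\|F_n\|^2Z$, where

$$Z=\|T\|_F^{-2}\sum_{i_1,\dots,i_n}T_{i_1\dots i_n}^2\prod_{k\le n}\mathbf 1\{i_k\in U_k\}\in[0,1].$$

Since $Z\le\sqrt Z$, (18) implies

$$Z\|F_n\|\le CL^N\sum_B\mathcal M(f_{A_B}).\tag{19}$$

The product of indicators equals one exactly when every $A_B$ contains $\{i_k:k\in B\cap[n]\}$. These events are independent, there are at most $2^N$ of them, and each has probability at least $w$. Thus $\mathbb EZ\ge w^{2^N}$. Averaging (19) over the masks and summing over $n$ proves (6). □

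### B.3 Proof of Theorem 1

Put $f=P-Q$ and $w=w_t$. In both cases of the theorem, $t=\tau(R)$. Apply Lemma 4 with

$$\Lambda(L)=(2L+1)\sqrt{2R^6/w},$$

which gives $L\le\operatorname{poly}(1/w)$. Choose a representative $\theta_a$ in each cluster and use it as that cluster's reference.

**Claim.** *Let $\mathcal S$ be a nonempty family of clusters and $h=\sum_{a\in\mathcal S}f^a$. Some $a\in\mathcal S$ satisfies $\|f^a\|_1\le K\,\mathbb E_A\|h_A\|_1$, with $K=\operatorname{poly}(\kappa/w)$.*

Removing this cluster multiplies $\mathbb E_A\|h_A\|_1$ by at most $1+K$. Repeated use of the claim therefore gives $\|f\|_1\le(1+K)^R\,\mathbb E_A\|f_A\|_1$, which proves (2).

**Selecting a cluster.** An *entry* $e$ is a coordinate of the mean or an entry of the covariance. It involves at most two data coordinates. Start from $\mathcal S$ and repeat these steps while at least two clusters remain:

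1. Let $\sigma_e$ be the range of the values $\theta_{a,e}$ over the remaining clusters. Then $\sum_e\sigma_e^2\ge\Lambda^2$. Draw $e$ with probability proportional to $\sigma_e^2$.
2. Cut these values at a largest consecutive gap, whose length is at least $\sigma_e/R$. Keep a side with at most half of the remaining components.

Suppose the process ends after $\ell$ steps at a cluster with $r$ components. Then $r2^\ell\le R$. The set $W$ of coordinates used has size at most $2\ell$. For a common covariance its size is at most $\ell$, since only mean entries can be drawn. In either case,

$$\tau(r)+|W|\le\tau(R).\tag{20}$$

Fix a cluster $a$ that is selected with probability at least $1/R$, and let $r$ be its size.

**Isolation with coverage.** Draw $A\sim\pi$ independently of the process. Call two clusters $b,b'$ *collapsed* if $|(\theta_b-\theta_{b'})_A|\le2L+1$. Call a step *bad* if its entry lies inside $A$ and its cut separates a collapsed pair.

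An entry that separates $b$ and $b'$ has $\sigma_e\le R|\theta_{b,e}-\theta_{b',e}|$. Given $A$ and the past, a step is therefore bad with probability at most

$$\frac{R^2}{\Lambda^2}\sum_{\text{collapsed }b,b'}|(\theta_b-\theta_{b'})_A|^2\le\frac{R^4(2L+1)^2}{\Lambda^2}.$$

There are at most $R$ steps, so some step is bad with probability at most $w/(2R)$.

Suppose $a$ is selected, $W\subseteq A$, and no step is bad. Every other cluster of $\mathcal S$ was cut from $a$, so none is collapsed with it. After restriction to $A$, each component of $a$ is then at distance at least one from every component of the other clusters in $\mathcal S$. Let $\nu$ be $\pi$ restricted to the masks with this last property.

For any $|B|\le\tau(r)$, independence and (20) show that, with probability at least $w/R$, the cluster $a$ is selected and $B\cup W\subseteq A$. Subtracting the probability of a bad step gives

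$$\nu\{A\supseteq B\}\ge w/(2R).$$

**Conclusion.** Apply in turn Theorem 4(a), Theorem 5, and both parts of Theorem 4 on each mask. Principal submatrices retain the covariance bounds, and the statements are trivial on an empty mask. We obtain

$$\|f^a\|_1\le K_1\mathcal M(f^a)\le K_2\int\mathcal M(f_A^a)\,d\nu\le K_3\int\|f_A^a\|_1\,d\nu\le K_4\,\mathbb E_A\|h_A\|_1,$$

with each $K_i=\operatorname{poly}(\kappa/w)$. This proves the claim and the theorem. □

# C SHARPNESS AND LEARNING

### C.1 Proof of Theorem 2

**Necessity.** Let $B$ be an uncovered set of size at most the stated order. For $\mathcal G_m(I)$, split $B$ into singletons. For $\mathcal G_{m,\kappa}$, split it into pairs and at most one singleton. This gives $\ell\le\lfloor\log_2m\rfloor+1$ blocks.

On a singleton, use the signed measure $N(1,1)-N(0,1)$. On a pair, use $N(0,\beta I+\epsilon E)-N(0,\beta I)$, where $E$ exchanges the two coordinates, $\beta=(1+\kappa)/2$, and $\epsilon=(\kappa-1)/2$. Take the product of these measures with standard Gaussians outside $B$.

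The product is nonzero and has $2^{\ell-1}\le m$ terms of each sign. After scaling, it is $P-Q$ for two laws in the class. Integrating out any coordinate of $B$ annihilates it, so $\mathrm{TV}_\pi(P,Q)=0$.

**Sufficiency.** Suppose $P\ne Q$, and write $P-Q$ with distinct parameters and nonzero coefficients. Repeatedly choose an entry on which the remaining parameters disagree, and keep a smallest class of equal values. After at most $\lfloor\log_2(2m)\rfloor$ steps, one component remains. By coverage, a mask of positive probability contains all the chosen entries. On that mask, the remaining component differs from all others. Distinct Gaussian densities are linearly independent, so $P_A\ne Q_A$. □

### C.2 Proof of Proposition 3

Put $u=d^{-1/2}\mathbf 1$ and $\rho=k/d$.

(a) Use the common covariance $S=\kappa(I-uu^\top)+uu^\top$. Then $u^\top S^{-1}u=1$, while every mask has

$$u_A^\top S_A^{-1}u_A=\beta:=\frac{\rho}{\rho+(1-\rho)\kappa}.$$

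For $n=2m-1$, take $P-Q=2^{1-n}\sum_{j=0}^n(-1)^j\binom njN(j\epsilon u,S)$. By sufficiency, both distances equal those of univariate unit-variance mixtures. The spacings are $\epsilon$ jointly and $\epsilon\sqrt\beta$ marginally. The $L^1$ norm of the $n$th finite difference of the standard Gaussian density $\varphi$ at spacing $\epsilon$ is asymptotic to $\epsilon^n\|\varphi^{(n)}\|_1$. The ratio therefore tends to $\beta^{-n/2}$ as $\epsilon\downarrow0$. Fixing $t\le k<d$ and letting $\kappa\to\infty$ gives $C_m\ge m-1/2$.

(b) Let $P=N(0,I)$ and $Q=(1-\epsilon)P+\epsilon N(bu,I)$ with $b>0$. Then $q/p=1+\epsilon(e^{bu^\top x-b^2/2}-1)$. By dominated convergence,

$$\epsilon^{-2}D_{\mathrm F}(P,Q)\to b^2e^{b^2},\qquad\epsilon^{-2}\mathrm{KL}(P\|Q)\to(e^{b^2}-1)/2.$$

Every mask replaces $b^2$ by $\rho b^2$. Both limiting ratios diverge as $b\to\infty$. □

### C.3 Proof of Corollary 6

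**Learning.** For covariances at least $I$, the KL divergence between two components is at most $|\theta-\theta'|^2/2$. By Pinsker's inequality, a grid of parameters and weights gives a $1/n$-net $\mathcal N$ of the class in total variation, with $\log|\mathcal N|\le Cn\epsilon_n^2$.

Apply the minimum-distance estimator for a finite family (Devroye & Lugosi, 2001, Chapters 6–7) to the laws of $(A,X_A)$. It satisfies

$$\mathbb E\,\mathrm{TV}_\pi(P,\widehat Q)\le3\min_{Q\in\mathcal N}\mathrm{TV}_\pi(P,Q)+C\sqrt{\log(2|\mathcal N|)/n}.$$

For every $Q$ in the class, Theorem 1 gives

$$\mathrm{TV}(P,\widehat Q)\le\mathrm{TV}(P,Q)+\operatorname{poly}(\kappa/w_t)\{\mathrm{TV}_\pi(Q,P)+\mathrm{TV}_\pi(P,\widehat Q)\}.$$

Since $\mathrm{TV}_\pi\le\mathrm{TV}$, these two bounds prove (7).

**Scores.** Put $V(x)=|x|+M+\sqrt d$. A mixture score is a posterior average of component scores. Its divergence is their total posterior variance minus the posterior mean of $\operatorname{tr}S_j^{-1}$. Hence $|\nabla\log p|\le V$ and $|\Delta\log p|\le V^2$, and likewise for $q$.

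Let $h=\log(p/q)$ and $\psi=\tanh(h/2)=(p-q)/(p+q)$. Since $2\nabla\psi=(1-\psi^2)\nabla h$, integration by parts gives

$$D_{\mathrm F}(P,Q)=\mathbb E_P[\psi^2|\nabla h|^2]-2\,\mathbb E_P[\psi(\Delta h+\nabla h\cdot\nabla\log p)]\le12\int V^2|p-q|.$$

By (14) and (16), the last integral is at most $\operatorname{poly}(\kappa)(d+M^2)\,\mathrm{TV}(P,Q)$. Theorem 1 now gives (8). □
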